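# Goal-Oriented Joint Source-Channel Coding over AWGN: An Approximate Minimum-Energy Formula for All Sources and Metric Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the average energy needed to convey one source observation over $n$ uses of a Gaussian channel when the receiver has several goals, such as a mean squared error target and a classification error target. The source is arbitrary, and each goal is the expected square of a metric. The answer is the sum of a quantization term and a chaining integral. After adding one unit of energy and relaxing the targets by a factor $1+\epsilon$, the converse and achievability bounds agree up to a constant that depends only on $\epsilon$ and the number of goals. For one channel use and finite alphabets, a code with this guarantee can be designed in randomized polynomial time. For Gaussian signals we derive explicit laws for classification and anomaly detection at any bandwidth, with constants depending on the signal dimension and the number of classes.

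**Index Terms.** Joint source-channel coding, classification, anomaly detection, majorizing measures.

## I. Introduction

A sensor that must report each observation immediately cannot use long codes. It has to map the observation directly onto a few channel symbols, which is the task of zero-delay joint source-channel coding (JSCC). A linear map is optimal for a Gaussian sample sent over one use of an additive white Gaussian noise (AWGN) channel [2], and other matched pairs are described in [3]. Elsewhere, designs come from necessary conditions and local search [4], or from learning [5]. These methods carry no guarantee on their distance from the optimum.

Enttsel, Wang, Mangia, Rovatti and Gündüz [1] added a classification goal and formulated the distortion-classification-power (DCP) problem. They treated a scalar Gaussian source with a sign label, restricting the encoder to the form $Ax+B\operatorname{sign}(x)$. They also gave a heuristic design for anomaly detection (AD). General sources, general classes and bandwidth mismatch were left open.

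Shannon's bound does not answer these questions, even approximately. It charges at most one bit for a binary label, whereas the required energy diverges as the error probability tends to zero. The nonasymptotic bounds of [6], [7] concern the probability of exceeding given distortion thresholds, while an expected loss involves all thresholds together. The closest earlier result is due to Taherzadeh and Khandani [8]. For a scalar source with squared error, they protect digits with gaps that grow with their significance. Their distortion is within a factor of Shannon's bound that depends on the number of channel uses. Unequal protection of source layers or classes also underlies [9], [10].

This work gives an approximate solution of DCP over all encoders, for every source, every finite family of metric goals and every number $n$ of channel uses. Up to one unit of energy and a $(1+\epsilon)$ relaxation of the targets, the minimum energy is determined within a factor that is independent of the source, the targets and $n$. For $n=1$ and finite alphabets, the proof yields a polynomial-time design procedure. Our constants are large, so the results are uniform scaling laws rather than numerical benchmarks.

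Several tools are borrowed. The chaining integral is a majorizing-measure functional of the kind used to bound stochastic processes [11], [12]. The quantization term is a guessing moment [13], and we bound it with the Poisson functional representation [14]. The converse uses two-point testing as in [15], and the Brunn–Minkowski inequality on nested clusters, an idea that appears in [16]. The packing argument is a form of region growing [17]. Proofs are given in Appendices A and B.

## II. Problem setup

The encoder observes $X\in\mathcal X$ and sends $Y=g(X)\in\mathbb R^n$. It may use private randomness. The receiver observes $W=Y+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of the encoder's inputs, and takes an action $h(W)\in\mathcal A$. The energy is $\mathbb E|Y|^2=nP$, where $P$ is the signal-to-noise ratio. Spaces are standard Borel, and all given functions are measurable.

There are $m$ goals, with losses $\ell_q:\mathcal X\times\mathcal A\to[0,\infty)$ and targets $D_q>0$. We assume that each goal is *metric*: for some pseudometric $d_q$ on $\mathcal A$ and all $x,a,b$,
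$$\Big|\sqrt{\ell_q(x,a)}-\sqrt{\ell_q(x,b)}\Big|\le d_q(a,b)\le\sqrt{\ell_q(x,a)}+\sqrt{\ell_q(x,b)}.\tag{1}$$
By Minkowski's inequality, (1) holds whenever $\ell_q(x,a)=\mathbb E[d_q(\Theta,a)^2\mid X=x]$ for a variable $\Theta$, which may be hidden from the encoder.

We study
$$\mathcal E^\star(\mathbf D)=\inf_{g,h}\big\{\mathbb E|Y|^2:\ \mathbb E\,\ell_q(X,h(W))\le D_q,\ q=1,\dots,m\big\},\tag{DCP}$$
with $\inf\emptyset=\infty$. The problem of [1] has $n=1$, actions $a=(\hat x,\hat c)$, and losses $|x-\hat x|^2$ and $\Pr\{C\ne\hat c\mid X=x\}$. Both losses are metric, for sources of any dimension and also for overlapping classes.

## III. General sources and goals

### A. Preliminaries

We combine the goals into
$$\ell=\frac1m\sum_q\frac{\ell_q}{D_q},\qquad \delta=\sqrt\ell,\qquad d=\Big(\frac1m\sum_q\frac{d_q^2}{D_q}\Big)^{1/2}.\tag{2}$$
The pair $(\ell,d)$ again satisfies (1), and any scheme that meets the targets has $\mathbb E\ell\le1$.

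**Quantization term.** Let $\psi(K)=n(K^{2/n}-1)$. This is the energy at which $n$ channel uses have total capacity $\ln K$. Since $\psi(KK')=\psi(K)+\psi(K')+\psi(K)\psi(K')/n$, elementary inequalities give, for $K,K'\ge1$,
$$2\ln K\le\psi(K),\qquad 1+\psi(KK')\le K'^2\,(1+\psi(K)).\tag{3}$$
A *ranked quantizer* is a list of actions $a_1,a_2,\dots$ and an index $K$ jointly distributed with $X$. Define
$$\mathsf Q=\inf\big\{\mathbb E\,\psi(K):\ \mathbb E\,\ell_q(X,a_K)\le D_q\text{ for all }q\big\}.\tag{4}$$

**Chaining term.** Write $B(x,r)=\{a:\ell(x,a)\le r\}$. Given a default action $o$ and a measure $\mu$ on $\mathcal A$ of mass at most one, let
$$\Gamma(x;\mu,r)=\int_0^{\tau}\mu\big(B(x,re^{t^2})\big)^{-1/n}dt,\qquad \tau=\sqrt{\ln_+\big(\ell(x,o)/r\big)}.\tag{5}$$
We call $L\ge0$ *admissible* if there are an action $o$, probability measures $\mu_0,\mu_1,\dots$, and a *tier* $I\in\{0,1,\dots\}$ jointly distributed with $X$, such that
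$$\mathbb E\,4^I\le16,\qquad \Gamma(X;\mu_I,4^I)\le2^IL\quad\text{a.s.}\tag{6}$$
Let $\mathsf M$ be the infimum of $L^2$ over admissible $L$.

The meaning of (5) is as follows. Gaussian tails force confusions of loss $re^{t^2}$ to be kept at a channel distance of order $t$. At this resolution there are about $1/\mu(B)$ cells. Guard bands of width $dt$ around that many cells add about $\mu(B)^{-1/n}dt$ to the amplitude. Tiers allow rare observations both a larger loss and a larger energy.

We record three consequences of the definition. First, $\Gamma\ge\tau$, and $\Gamma$ is nonincreasing in $\mu$ and $r$. Second, for any $o$ and $\mu$,
$$\mathsf M\le\mathbb E\,\Gamma(X;\mu,1)^2.\tag{7}$$
Indeed, if $L^2$ is the right side, the least $I\ge0$ with $\Gamma(X;\mu,1)\le2^IL$ has $\mathbb E4^I\le5$. Third, under (6) the measures $\bar\mu_i=\sum_{l\le i}2^{l-i-1}\mu_l$ satisfy
$$\Gamma(X;\bar\mu_i,4^i)\le2^{i+1}L\quad\text{a.s. on }\{I\le i\}.\tag{8}$$

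### B. Main results

The first two lemmas extract both terms from an arbitrary code. Put $N(R)=(1+3R^2/n)^{n/2}$.

**Lemma 1 (Quantizer).** *A code of energy $\mathcal E$ that meets the targets yields an integer variable $J\ge0$, a random action $A$, and probability measures $\nu_j$ on $\mathcal A$ such that*
$$\mathbb E\,\ell_q(X,A)\le D_q,\qquad\Pr\{J=j,\ A\in\cdot\mid X\}\le N(2^j)\,\nu_j(\cdot)\tag{9}$$
*for all $q,j$, with $\mathbb E4^J\le9(1+\mathcal E)$. Moreover, (9) implies $\mathsf Q\le3000(m+2)^2\,\mathbb E4^J$.*

**Lemma 2 (Majorizing measure).** *If a code of energy $\mathcal E$ meets the targets, then $300\sqrt{1+\mathcal E}$ is admissible.*

The next two lemmas turn a measure into a hierarchy, and a hierarchy into a constellation. We write $B_d(a,s)$ for a closed ball and $\mathcal P(a)$ for the cell of a partition $\mathcal P$ that contains $a$. Nested partitions become coarser as their index grows.

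**Lemma 3 (Hierarchy).** *Let $(T,d)$ be a finite pseudometric space with a measure $\mu$, and let $1\le b\le R$. Suppose that*
$$\int_0^{2R}\mu\big(B_d(a,e^{t^2/2})\big)^{-1/n}dt\le8R\quad\text{for all }a\in T.$$
*Put $t_j=2^jb$, and let $p$ be the last index with $t_p\le2R$. There are nested partitions $\mathcal P_0,\dots,\mathcal P_p$ such that the cells of $\mathcal P_j$ have diameter at most $e^{3t_j^2}$ and*
$$\sum_{j=0}^pt_j\,\mu(\mathcal P_j(a))^{-1/n}\le96R\quad\text{for all }a\in T.$$

**Lemma 4 (Constellation).** *Let $\mathcal P_{-1},\dots,\mathcal P_p$ be nested partitions of a finite set $T$, with $\mathcal P_{-1}$ consisting of singletons. Let $0<t_{-1}\le\dots\le t_p$. Suppose that a measure $\mu$ of mass at most one satisfies $\sum_jt_j\,\mu(\mathcal P_j(a))^{-1/n}\le\Lambda$ for all $a$. Then $T$ can be placed in a ball of radius $6\Lambda$ in $\mathbb R^n$ so that, for every $j$, different cells of $\mathcal P_j$ are at distance at least $t_j$.*

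Together, these lemmas give the main result.

**Theorem 1 (Approximate DCP solution).** *There is an absolute constant $\kappa$ with the following property. For every source, every $m$ metric goals with positive targets $\mathbf D$, every $n\ge1$ and every $\epsilon\in(0,1]$,*
$$\mathsf Q+\mathsf M\le\kappa m^2\,\big(1+\mathcal E^\star(\mathbf D)\big),\tag{10}$$
$$\mathcal E^\star\big((1+\epsilon)\mathbf D\big)\le\kappa\ln(2m/\epsilon)\,\big(1+\mathsf Q+\mathsf M\big).\tag{11}$$
*Both $\mathsf Q$ and $\mathsf M$ are evaluated at $\mathbf D$.*

The code behind (11) consists of a quantizer, a hierarchical constellation and a nearest-neighbor receiver. In the sense of Theorem 1, no analog, hybrid or learned code can therefore beat this digital architecture by more than a constant factor in energy. For a single channel use, the code can also be found efficiently.

**Theorem 2 (Design).** *Let $n=1$ and fix the number $m$ of metric goals. Let $\mathcal X$ and $\mathcal A$ be finite, with rational probabilities, losses and targets, and assume $\mathcal E^\star(\mathbf D)<\infty$. For $\epsilon\in(0,1]$, a randomized algorithm returns, with probability at least $1/2$, a code that meets $(1+\epsilon)\mathbf D$ with energy at most*
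$$\kappa_m\ln(2/\epsilon)\,\big(1+\mathcal E^\star(\mathbf D)\big),$$
*where $\kappa_m$ depends only on $m$. The number of real operations, including $\exp$ and $\ln$, is polynomial in the input length and $1/\epsilon$.*

Finally, the converse has a consequence that requires no optimization over measures.

**Proposition 1 (Small-ball converse).** *For metric goals, let $\beta(t)=\sup_a\Pr\{\ell(X,a)\le64e^{t^2}\}$. There is an absolute constant $\kappa$ such that*
$$\int_{\{t\ge0:\ \beta(t)\le1/2\}}\beta(t)^{-1/n}dt\le\kappa\sqrt{1+\mathcal E^\star(\mathbf D)}.$$

## IV. Classification and anomaly detection

### A. Preliminaries

We now consider the two applications of [1] for $k$-dimensional signals and any $n$. Throughout this section, $D,P_e\in(0,1]$.

For classification, let $X\sim\mathcal N(0,I_k)$, and let $C=c(X)$ take at most $\mathcal C$ values. The class regions are arbitrary measurable sets. Put $\pi=1-\max_c\Pr\{C=c\}$. The requirements are $\mathbb E|X-\hat X|^2\le kD$ and $\Pr\{\hat C\ne C\}\le P_e$.

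For AD, normal samples follow $\mathcal N(0,I_k)$ conditioned on a centered ball of Gaussian probability at least $1/2$. Anomalies have total probability $\pi\le1/2$ and follow any law outside that ball. The mean squared error conditioned on a normal sample must be at most $kD$. The overall detection error must be at most $P_e$.

### B. Main results

**Proposition 2 (Gaussian DCP law).** *In both settings of Section IV-A, the minimum energy satisfies*
$$1+\mathcal E^\star\ \asymp\ 1+n\big(D^{-k/n}-1\big)+\pi\ln(1/P_e).\tag{12}$$
*The implied constants depend only on $k$ and, for classification, on $\mathcal C$. For AD with a given $\pi$, one code achieves the upper bound for all anomaly laws.*

No relaxation of the targets appears in (12). The second term on the right is Shannon's energy for reconstruction, and the third is the price of a reliable label. Up to constants the two costs add, whatever the bandwidth ratio and the shape of the class boundaries.

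## V. Examples

**All scales can matter.** Let $n=m=1$, and let $X$ be uniform on the $2^p$ leaves of a complete binary taxonomy. A correct decision costs zero. Confusing two leaves whose lowest common ancestor has height $j$ costs $e^{4^j}$. The square root of this loss is an ultrametric. The target is $1$.

For $2\le j<p$, we have $\beta(t)=2^{j-p}$ on an interval of length at least $2^j$. The integral in Proposition 1 is thus at least $(p-2)2^p$. At target $1/2$, we have $\mathsf Q\le4^p$, and the uniform measure gives $\Gamma(x;\mu,1)\le(p+2)2^p$. By (7) and (11) with $\epsilon=1$,
$$\mathcal E^\star\asymp p^2\,4^p\qquad(p\to\infty).$$
The quantization term, or the largest dyadic piece of the integral, accounts only for $4^p$. The integral therefore cannot be replaced by a maximum over scales.

**The relaxation is necessary.** Let $X$ be a uniform bit, and let $C$ be $X$ flipped with probability $1/4$. Set the error target equal to the Bayes risk $1/4$. Then $\mathsf Q\le3$ and $\mathsf M=0$, but no code of finite energy meets the target. Meeting $(1+\epsilon)/4$ requires $\Pr\{\hat C\ne X\}\le\epsilon/2$, which takes energy of order $\ln(1/\epsilon)$. Hence the dependence on $\epsilon$ in (11) has the right order.

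## VI. Conclusion

For metric goals on the AWGN channel, a ranked quantizer and a chaining integral determine the minimum energy up to a constant factor, one additive unit and a small relaxation of the targets. The characterization is uniform over sources and blocklengths. For one channel use and finite alphabets, it gives an efficient design with a guarantee against all encoders. Practical constants, and efficient design for growing $n$, remain open.

## Appendix A

Volume in $\mathbb R^n$ is normalized so that a ball of radius $s$ has volume $s^n$. We write $U^t$ for the open $t$-neighborhood of $U$. For a nonempty bounded open set $U$, the Brunn–Minkowski inequality reads
$$\operatorname{vol}(U^t)^{1/n}\ge\operatorname{vol}(U)^{1/n}+t.$$

### Proof of Lemma 1

Let $\gamma_R=\mathcal N(0,vI_n)$ with $v=1+R^2/n$. For $y\in\mathbb R^n$, let $G$ be the component of $Z$ along $y$, or along any fixed direction if $y=0$. When $|y|+|G|\le R$, the density of $\mathcal N(y,I_n)$ relative to $\gamma_R$, evaluated at $y+Z$, is
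$$v^{n/2}\exp\Big(\frac{|y+Z|^2}{2v}-\frac{|Z|^2}2\Big)\le v^{n/2}e^{R^2/2v}=\big(ve^{(v-1)/v}\big)^{n/2}\le N(R).$$
The last step uses $e^u\le1+2u$ on $[0,1]$. Therefore
$$\Pr\{y+Z\in\cdot\,,\ |y|+|G|\le R\}\le N(R)\,\gamma_R(\cdot).\tag{13}$$
Take $A=h(W)$, let $J\ge0$ be the least integer with $|Y|+|G|\le2^J$, and let $\nu_j$ be the image of $\gamma_{2^j}$ under $h$. Then (9) holds. The bound $4^J\le1+8|Y|^2+8G^2$ proves the first assertion.

Now assume (9) with $\mathbb E4^J<\infty$, and write $N_j=N(2^j)$. Draw a Poisson process of points $(j,a,t)$, $t>0$, with intensity $N_j\,\nu_j(da)\,dt$, independently of $X$. List the points by increasing score $N_j\max(1,t)^2$, breaking ties by $t$.

Bernoulli's inequality gives $N_{j+1}^2/N_j^2\ge13/4$, so $\sqrt{N_{j+1}/N_j}\ge4/3$. The expected number of points with score at most $s$ is consequently
$$\sum_{j:\,N_j\le s}\sqrt{sN_j}\le4s.$$

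Let $f_x\le1$ be the density of the law of $(J,A)$ given $X=x$, relative to $N_j\nu_j(da)$. Select the point that minimizes $t/f_x(j,a)$, and let $K$ be its rank in the list. By the mapping theorem, the points $(j,a,t/f_x)$ with $f_x>0$ form a Poisson process of intensity $P_{J,A|X=x}\otimes dt$. The selected pair thus has the required conditional law, and it is independent of the minimum $\xi\sim\operatorname{Exp}(1)$.

The selected point has score at most $s=N_J\max(1,\xi)^2\ge1$. Given $X$ and this point, the other points form a Poisson process whose intensity is at most the original one. So $K$ is stochastically dominated by $1+\operatorname{Poisson}(4s)$, and the conditional mean of $\max(1,K/s)^2$ is at most $30$. By (3),
$$1+\psi(K)\le(1+3\cdot4^J)\max(1,\xi)^4\max(1,K/s)^2.$$
Since $\mathbb E\max(1,\xi)^4\le25$, we obtain $\mathbb E[1+\psi(K)]\le3000\,\mathbb E4^J$.

It remains to fix the list. Given the Poisson process, the means of the $m$ losses and of $1+\psi(K)$ form an integrable random vector in $\mathbb R^{m+1}$. Its expectation lies in the convex hull of its values. By Carathéodory's theorem, it is a mixture of at most $m+2$ of them. Interleave the corresponding lists and let the encoder choose among them privately. Ranks grow by a factor of at most $m+2$, and (3) completes the proof. ∎

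### Proof of Lemma 2

*Step 1: a measure on clusters.* Let $\mathcal Y$ be a finite nonempty subset of the centered ball of radius $R$. Let $\mathcal G_t$ be the graph that joins points of $\mathcal Y$ at distance less than $t$, and let $F_t(y)$ be the component of $y$. We construct a probability measure $\eta$ on $\mathcal Y$ with
$$\int_0^{2R}\eta(F_t(y))^{-1/n}dt\le4R\quad\text{for all }y\in\mathcal Y.\tag{14}$$

We first show that every component $F$ of $\mathcal G_t$ carries a probability measure $\eta_F$ such that
$$\frac12\int_0^t\eta_F(F_u(y))^{-1/n}du\le\operatorname{vol}(F^{t/2})^{1/n}\quad\text{for all }y\in F.$$
This is an equality while $\mathcal G_t$ has no edges. We proceed by induction over the distinct pairwise distances.

Let $s$ be the largest pairwise distance smaller than $t$. Then $F$ is a union of components $F'$ of $\mathcal G_s$, whose $s/2$-neighborhoods are disjoint. Mix their measures with weights $\operatorname{vol}((F')^{s/2})/\operatorname{vol}(F^{s/2})$. By induction, half the integral over $[0,s]$ is at most $\operatorname{vol}(F^{s/2})^{1/n}$. On $(s,t]$ the integrand is one, which adds $(t-s)/2$. The Brunn–Minkowski inequality closes the induction.

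At $t=2R$, mix the components in the same way. Since $\operatorname{vol}(\mathcal Y^R)\le(2R)^n$, this gives (14).

*Step 2: tiers and a two-point bound.* Include the encoder's random seed in $x$, and put $\bar\ell(x)=\mathbb E\,\ell(x,h(g(x)+Z))$. Let $I(x)$ be the least $i\ge0$ such that
$$2\bar\ell(x)\le4^i,\qquad|g(x)|^2\le4^i(1+\mathcal E).$$
Then $\mathbb E4^I\le1+4(2+1)=13$. Fix $i$ for which $\mathcal X_i=\{x:I(x)\le i\}$ is nonempty. Put $r=4^i$ and $R=2^i\sqrt{1+\mathcal E}\ge1$.

Let $x,x'\in\mathcal X_i$ satisfy $|g(x)-g(x')|\le s$, and let $f,f'$ be their output densities. Then
$$\int\min(f,f')\ge\tfrac12\Big(\int\sqrt{ff'}\Big)^2\ge\tfrac12e^{-s^2/4}.$$
Since $\bar\ell(x)+\bar\ell(x')\le r$, some action $a$ has $\ell(x,a)+\ell(x',a)\le2re^{s^2/4}$. By (1), every action $b$ satisfies
$$\delta(x,b)\le\delta(x,a)+\delta(x',a)+\delta(x',b)\le\delta(x',b)+2\sqrt r\,e^{s^2/8}.\tag{15}$$

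Choose $x_0$ minimizing $I$, and choose $o$ with $\ell(x_0,o)\le4^{I(x_0)}$. This choice does not depend on $i$. For $x\in\mathcal X_i$, (15) with $s=2R$ gives $\delta(x,o)\le3\sqrt r\,e^{R^2/2}$. Hence $\tau\le2R$ in (5).

*Step 3: small scales.* Let $\mu^{(1)}$ be the image of $\gamma_{3R}$ under $h$. For $x\in\mathcal X_i$, the events $|G|\le2$ and $\ell(x,h(g(x)+Z))\le r$ hold together with probability at least $1/4$. By (13),
$$\mu^{(1)}(B(x,r))^{-1/n}\le4\sqrt{1+27R^2/n}\le4+21R/\sqrt n.$$
The range $t\le\min(2R,4\sqrt n)$ therefore contributes at most $92R$ to $\Gamma(x;\mu^{(1)},r)$.

*Step 4: large scales.* Let $\mathcal Y$ be a maximal $1$-separated subset of $g(\mathcal X_i)$. For each $y\in\mathcal Y$, choose $x_y\in\mathcal X_i$ with $g(x_y)=y$, and an action $a_y$ with $\ell(x_y,a_y)\le r$. Let $\mu^{(2)}$ be the law of $a_y$ when $y\sim\eta$. Let $\mu^{(3)}$ be its law when $y$ is the point of $\mathcal Y$ nearest to a uniform point of the centered ball of radius $2R$.

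Fix $x\in\mathcal X_i$, and fix $y_0\in\mathcal Y$ within distance one of $g(x)$. For $4\sqrt n\le t\le2R$, put $H=\lfloor e^{t^2/4}\rfloor$. If $y$ is within $H$ edges of $y_0$ in $\mathcal G_t$, repeated use of (15) gives
$$\delta(x,a_y)\le\sqrt r\,\big(1+2(H+1)e^{t^2/8}\big)\le5\sqrt r\,e^{3t^2/8}\le\sqrt r\,e^{t^2/2}.$$
Thus $a_y\in B(x,re^{t^2})$. If this covers the whole component of $y_0$, then
$$\mu^{(2)}\big(B(x,re^{t^2})\big)\ge\eta(F_t(y_0)).$$

Otherwise $\mathcal G_t$ contains a shortest path $y_0,\dots,y_H$. The points $y_l$ with even $l<H$ are pairwise at least $t$ apart, and there are at least $e^{t^2/4}/4$ of them. Their open $t/2$-balls are disjoint and lie in the ball of radius $2R$. For a point in the ball around $y_l$, the nearest element of $\mathcal Y$ is at distance less than $t$ from $y_l$, hence within $H$ edges of $y_0$. It follows that
$$\mu^{(3)}\big(B(x,re^{t^2})\big)\ge\tfrac14e^{t^2/4}\Big(\frac t{4R}\Big)^n.$$
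The contribution of these scales is at most
$$\int_{4\sqrt n}^\infty\frac{16R}t\,e^{-t^2/4n}dt\le R.$$

Finally, take $\mu_i=(\mu^{(1)}+\mu^{(2)}+\mu^{(3)})/3$. Combining Step 3, (14) and the last estimate gives $\Gamma(x;\mu_i,r)\le3(92+4+1)R\le300R$. ∎

### Proof of Lemma 3

Put $s_j=e^{t_j^2/2}$ and
$$u_j(a)=\max\Big\{\frac{t_j\,\mu(B_d(a,s_j))^{-1/n}}{16R},\ 2^{-j}\Big\}.$$
Integrating the hypothesis over the intervals $(t_j/2,t_j]$ shows that the first entries sum to at most one. Hence $2^{-j}\le u_j\le1$ and $\sum_ju_j\le3$.

We start from singletons, with diameter bound $\Delta_{-1}=0$. Suppose that the cells of $\mathcal P_{j-1}$ have diameter at most $\Delta_{j-1}$. Set $\omega=s_j+\Delta_{j-1}$ and $f=-\log_2u_j\in[0,j]$.

Choose centers greedily. At each step, take a remaining point $z$ with largest $f$, and remove all remaining points $a$ with
$$d(a,z)\le\omega\,(2+f(z)-f(a)).$$
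Distinct centers are more than $2\omega$ apart. Assign each cell of $\mathcal P_{j-1}$ to a center by the following rules.

1. If the cell meets $B_d(z,s_j)$ for a center $z$, assign it to $z$. The cell then lies in $B_d(z,\omega)$, so $z$ is unique.
2. Otherwise, take a point of the cell with largest $f$, and assign the cell to the center that removed this point.

Merge the cells assigned to the same center to form $\mathcal P_j$.

We claim that $f(a)\le f(z)+1$ whenever $a$ lies in the new cell of $z$. Under rule 2, we even have $f(a)\le f(z)$. Under rule 1, suppose that $f(a)>f(z)$. Then $a$ was removed by an earlier center $z'$, which did not remove $z$. Therefore
$$\omega(2+f(z')-f(z))<d(z',z)\le d(z',a)+\omega\le\omega(3+f(z')-f(a)),$$
which proves the claim.

The new cell contains $B_d(z,s_j)$. Thus
$$t_j\,\mu(\mathcal P_j(a))^{-1/n}\le16R\,u_j(z)\le32R\,u_j(a),$$
and summing over $j$ gives $96R$.

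The new cell lies within distance $(j+3)\omega$ of $z$, so we may take $\Delta_j=2(j+3)(s_j+\Delta_{j-1})$. Then $\Delta_0=6e^{b^2/2}\le e^{3b^2}$. For $j\ge1$, induction gives $\Delta_j\le4(j+3)e^{3t_j^2/4}\le e^{3t_j^2}$. ∎

### Proof of Lemma 4

For $n=1$, order $T$ so that every cell is consecutive. Between neighboring points, leave a gap $t_j$, where $j$ is the largest index at which they lie in different cells. The total length is at most
$$\sum_jt_j|\mathcal P_j|=\sum_{a\in T}\mu(\{a\})\sum_j\frac{t_j}{\mu(\mathcal P_j(a))}\le\Lambda.$$

For $n\ge2$, we first prove the following statement.

**Claim.** *Let $s\ge0$ and $t>0$, and let $U$ be a bounded Borel set with $\operatorname{vol}U>(s+5t)^n$. There is a Borel set $V\subset U$ with $\operatorname{vol}V>s^n$ and $\operatorname{vol}(U\cap V^t)\le(s+5t)^n$.*

Put $v_0=(s+t)^n$ and $\Phi(v)=(v^{1/n}+4t)^n$, which is a concave function. We grow $V$ from the empty set. With $v=v_0-\operatorname{vol}V$, we maintain $v\ge0$ and
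$$\operatorname{vol}(U\cap V^t)\le\Phi(v_0)-\Phi(v).$$

Suppose that $v\ge t^n$. Set $\sigma=v^{1/n}$, $u=t/\sigma\le1$ and $U'=U\setminus V^t$. Let $\alpha(z)$ and $\alpha^+(z)$ be the volumes of $U'$ inside the balls of radii $\sigma$ and $\sigma+t$ around $z$. By Fubini's theorem,
$$\int\big[\Phi'(v)\alpha-\alpha^+\big]\,d\operatorname{vol}=\operatorname{vol}(U')\,v\,\big[(1+4u)^{n-1}-(1+u)^n\big].$$
Since $(1+u)^n\le(1+3u)^{n-1}$, the last bracket is at least $u\ge t/(s+t)$. Also $\operatorname{vol}U'\ge\operatorname{vol}U-\Phi(v_0)>0$. The integral thus has a positive lower bound that does not depend on the iteration.

The integrand vanishes outside a fixed bounded set, and $\Phi'(v)\le5^{n-1}$. So some $z$ has $\alpha^+(z)\le\Phi'(v)\alpha(z)$, with $\alpha(z)$ above a positive constant that does not depend on the iteration.

Add to $V$ the part of $U'$ within distance $\sigma$ of $z$. Then $v$ decreases by $\alpha(z)\le v$. By concavity, $\operatorname{vol}(U\cap V^t)$ increases by at most
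$$\alpha^+(z)\le\Phi(v)-\Phi(v-\alpha(z)).$$
After finitely many steps $v<t^n$, so $\operatorname{vol}V>(s+t)^n-t^n\ge s^n$. This proves the claim.

Now set $\mathcal P_{p+1}=\{T\}$. Define $\rho=0$ on $\mathcal P_{-1}$ and, for $F\in\mathcal P_{j+1}$,
$$\rho(F)^n=\sum_{F'\in\mathcal P_j,\ F'\subset F}(\rho(F')+5t_j)^n.$$
Any bounded Borel set of volume greater than $\rho(F)^n$ can hold $F$ with the required separations. To see this, apply the claim to each child $F'$ in turn, with $s=\rho(F')$ and $t=t_j$, and delete $V^{t_j}$ before treating the next child. By induction, each child fits in its own set $V$.

A second induction, using additivity of $\mu$, gives
$$\rho(F)\le5\,\mu(F)^{1/n}\max_{a\in F}\sum_{l\le j}t_l\,\mu(\mathcal P_l(a))^{-1/n}\qquad(F\in\mathcal P_{j+1}).$$
Hence $\rho(T)\le5\Lambda<6\Lambda$. ∎

### Proof of Theorem 1

Lemmas 1 and 2 give (10). For (11), take $L>\sqrt{1+\mathsf Q+\mathsf M}$, assuming that the right side is finite. Choose a ranked quantizer that meets the targets with $\mathbb E\psi(K)\le L^2$. Choose $o,\mu_i,I$ satisfying (6), with $I$ and $K$ independent given $X$.

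Let $I'$ be the least $i\ge I$ such that $\psi(K)\le4^iL^2$ and $\ell(X,a_K)\le4^i$. Then $\mathbb E4^{I'}\le16+4+4=24$.

*Step 1: one tier.* Put $R_i=2^iL$. Let $T_i$ consist of the list entries used with positive probability on $\{I'=i\}$, and ignore empty tiers. We have $\psi(|T_i|)\le R_i^2$. By (8), each $a\in T_i$ has a source point $x_a$ with
$$\ell(x_a,a)\le4^i,\qquad\Gamma(x_a;\bar\mu_i,4^i)\le2R_i.$$
Since $\tau\le\Gamma$, condition (1) gives
$$d(a,o)\le2^{i+1}e^{2R_i^2}.\tag{16}$$
In the pseudometric $d'=d/2^{i+2}$, the set $T_i$ therefore has diameter at most $e^{2R_i^2}$.

Average $\bar\mu_i$ with a unit mass at $o$, and move every action to a nearest point of $T_i$. Call the resulting measure $\mu$. By (1) and the triangle inequality, $B(x_a,4^ie^{t^2})$ is moved into $B_{d'}(a,e^{t^2/2})$. For $t\ge\tau$, the former set contains $o$. Thus
$$\int_0^{2R_i}\mu\big(B_{d'}(a,e^{t^2/2})\big)^{-1/n}dt\le2\cdot2R_i+2\cdot2R_i=8R_i.$$

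Apply Lemma 3 with $b=\min(\sqrt n,R_i)$. Add the singleton partition, with $t_{-1}=b$, and note that
$$b\,|T_i|^{1/n}\le b\sqrt{1+R_i^2/n}\le\sqrt2\,R_i.$$
The average of $\mu$ and the uniform measure then satisfies Lemma 4 with $\Lambda=200R_i$. This places $T_i$ in the centered ball of radius $1200R_i$, with minimum distance at least $b\ge1$.

Suppose that two entries $a,a'$ are placed at distance $\Delta$. Let $j\le p+1$ be the first index at which they share a cell, where $\mathcal P_{p+1}=\{T_i\}$. Then $\Delta\ge t_j/2$ and $d'(a,a')\le e^{3t_j^2}$. Consequently,
$$d(a,a')\le2^{i+2}e^{12\Delta^2}.\tag{17}$$

*Step 2: all tiers.* Translate tier $i$ by $4800R_i$ along the first axis. Its points now have norm at most $6000R_i$. Points of different tiers $i,l$ are at a distance $\Delta\ge\max(R_i,R_l)$. For these points, (16) gives $d(a,a')\le4e^{3\Delta^2}$, so (17) holds across tiers as well.

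Therefore, on $\{I'=i\}$, an entry $a'$ placed at distance $\Delta>0$ from the transmitted point satisfies
$$\ell(X,a')\le25\cdot4^ie^{24\Delta^2}.\tag{18}$$

At most $2e^{2u^2}$ other points lie within distance $u\ge1$ of a given point. Indeed, by (3), the tiers with $R_l\le u$ contain at most $(1+\log_2u)e^{u^2/2}\le e^{2u^2}$ points in total. Any further point must belong to the given point's own tier, with $b\le u<R_i$. In that case $b=\sqrt n$, and a volume bound leaves room for at most $(1+2u/\sqrt n)^n\le e^{2u^2}$ points.

*Step 3: noise.* Scale the constellation by $\lambda$, where
$$\lambda^2=8\big(52+\ln(2400m/\epsilon)\big).$$
The encoder sends the point of entry $K$ in tier $I'$. The receiver outputs the action of the nearest constellation point.

A point at unscaled distance $\Delta$ is decoded with probability at most $e^{-\lambda^2\Delta^2/8}$. Group the competing points by $l\le\Delta^2<l+1$. By (18), on $\{I'=i\}$ decoding errors contribute at most
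$$50\cdot4^i\sum_{l\ge1}e^{26(l+1)-\lambda^2l/8}\le\frac{4^i\epsilon}{24m}$$
to the conditional mean of $\ell$. Their total contribution is at most $\epsilon/m$. Since $\ell_q\le mD_q\ell$, goal $q$ has expected loss at most $(1+\epsilon)D_q$.

The energy is at most $24(6000\lambda L)^2$, which proves (11). ∎

### Proof of Theorem 2

*The quantizer.* For $n=1$, we have $N(2^j)\le2^{j+1}\le N(2^{j+1})$. Replace $N(2^j)$ by $2^{j+1}$ in (9), and minimize $\mathbb E4^J$ over the conditional law of $(J,A)$ and the measures $\nu_j$. We may truncate $J$ at $\lceil\log_2|\mathcal A|\rceil$, where a uniform $\nu_j$ makes the domination constraint vacuous. This is a rational linear program of polynomial size. By Lemma 1, its value is at most $9(1+\mathcal E^\star)$. After increasing $J$ by one, its solution satisfies (9).

In the Poisson construction, only the first arrival of each pair $(j,a)$ can be selected. Deleting later arrivals can only lower ranks. We can therefore sample a list of polynomial length and compute the vector $\zeta\in\mathbb R_+^{m+1}$ whose entries are its expected losses divided by $D_q$, and its value of $\mathbb EK^2$ divided by $3000\,\mathbb E4^J$. Every entry has mean at most one. By Markov's inequality, each probability vector $w$ satisfies
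$$\Pr\{\langle w,\zeta\rangle\le1+\epsilon\}\ge\epsilon/2.$$

The net theorem of [18] states that, with probability at least $1/2$, a sample of size $O(m\epsilon^{-1}\ln(2/\epsilon))$ meets every half-space of $\mathbb R^{m+1}$ of probability at least $\epsilon/2$. On this event, the minimax theorem gives a mixture of the sampled vectors with all entries at most $1+\epsilon$. Linear programming finds such a mixture with at most $m+2$ terms. We interleave the corresponding lists.

*The measures.* Let $i_0\ge0$ be the least integer with $4^{i_0}\ge\max\ell$. For $L=1,2,4,\dots$, each $o\in\mathcal A$ and each $i<i_0$, minimize
$$\Phi_i(\mu)=\mathbb E\Big(1-\frac{2^{i+1}L}{\Gamma(X;\mu,4^i)}\Big)_+$$
over probability vectors $\mu$. Terms with $\tau=0$ are read as zero.

For $n=1$, the function $1/\Gamma$ is proportional to a weighted harmonic mean of linear functions of $\mu$, so it is concave. Hence $\Phi_i$ is convex with values in $[0,1]$. The ellipsoid method [19] minimizes it to accuracy $4^{-i}/(i_0+1)$ in polynomially many operations. Stop at the first pair $(L,o)$ whose computed minimizers $\mu_i$ satisfy $\sum_i4^i\Phi_i(\mu_i)\le6$.

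Once $L^2>\mathsf M$, (8) shows that some $o$ has $\min\Phi_i\le\Pr\{I>i\}$ for all $i$. Since
$$\sum_i4^i\Pr\{I>i\}=(\mathbb E4^I-1)/3\le5,$$
the procedure stops with $L^2\le4(1+\mathsf M)$. It tries only polynomially many values of $L$. Indeed, $\mathsf M$ is finite by Lemma 2, and replacing the measures in (6) by uniform ones then gives $\mathsf M\le|\mathcal A|^2\ln_+\max\ell$.

Now define the tier of $x$ as the least $i$ with $\Gamma(x;\mu_i,4^i)\le2^{i+2}L$. At $i=i_0$, this holds for any measure. The tier exceeds $i$ with probability at most $2\Phi_i(\mu_i)$. We thus obtain (6) with $4L$ in place of $L$ and $37$ in place of $16$.

*The code.* Run the construction in the proof of Theorem 1 with $d(a,b)=\max_x|\delta(x,a)-\delta(x,b)|$, which satisfies (1). The larger budget and the slack in the quantizer change only constants, after rescaling $\epsilon$. There are polynomially many tiers and partition levels. Lemma 3 is a greedy procedure, and Lemma 4 is explicit for $n=1$. ∎

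### Proof of Proposition 1

Let $L$ be admissible. Then $\Pr\{I>3\}\le1/16$. By (8), $\Gamma(X;\bar\mu_3,64)\le16L$ on $\{I\le3\}$.

Fix $t$ with $\beta(t)\le1/2$. The event $\ell(X,o)>64e^{t^2}$, which means $t<\tau$, has probability at least $1/2$. By Fubini's theorem and Markov's inequality, $\bar\mu_3(B(X,64e^{t^2}))\le4\beta(t)$ with probability at least $3/4$. These two events and $\{I\le3\}$ hold together with probability at least $3/16$. Integrating over $t$ gives
$$16L\ge\frac3{64}\int_{\{\beta\le1/2\}}\beta(t)^{-1/n}dt.$$
Lemma 2 completes the proof. ∎

## Appendix B

### Proof of Proposition 2

Write $S=\psi(D^{-k/2})=n(D^{-k/n}-1)$.

*Lower bounds.* For classification, Shannon's converse gives $\frac k2\ln(1/D)\le\frac n2\ln(1+\mathcal E/n)$, that is, $\mathcal E\ge S$.

For AD, condition on a normal sample. The conditional energy is at most $2\mathcal E$. The source density is at most twice the peak of the standard Gaussian density. The Shannon lower bound on the rate-distortion function then gives
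$$D^{-k/2}\le2e^{k/2}(1+2\mathcal E/n)^{n/2}.$$
By (3), $1+S\le4e^k(1+2\mathcal E)$.

In both settings, now keep only the label goal, and let $L$ be admissible for it. The event $C\ne o$ has probability at least $\pi$. On this event,
$$4^IL^2\ge\tau^2\ge\ln(1/P_e)-\ln4^I.$$
Taking expectations and using Jensen's inequality gives $16L^2\ge\pi\ln(1/P_e)-\ln16$. Together with Lemma 2, this proves the lower bound in (12).

*Upper bound for classification.* Apply (11) with targets $(kD/2,P_e/2)$ and $\epsilon=1$. The combined loss is
$$\ell=\frac{|x-\hat x|^2}{kD}+\frac{\mathbf 1\{\hat c\ne c\}}{P_e}.$$
Let $w(x)=\kappa'(1+|x|)^{k+1}$, where $\kappa'\ge1$ is sufficiently large in terms of $k$ and $\mathcal C$.

List the points of $\sqrt D\,\mathbb Z^k$ by increasing norm, pairing each with every label. Selecting the nearest lattice point and the true label meets both targets, and it gives $K\le w(X)D^{-k/2}$. By (3),
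$$\mathsf Q\le(1+S)\,\mathbb E\,w(X)^2.$$

For the chaining term, take $o=(0,c_0)$, where $c_0$ is a most likely label. Under $\mu$, let the label be uniform. Independently, let $\hat x$ be zero with probability $1/2$, and otherwise have density proportional to $(1+|\hat x|)^{-k-1}$. Then
$$\mu\big(B(x,e^{t^2})\big)\ge\min(1,De^{t^2})^{k/2}/w(x).$$
Since $D^{-k/2n}\le1+\sqrt{S/n}$, the integrand in (5) is at most
$$w(x)\big(1+\sqrt{S/n}\;e^{-t^2/2n}\big).$$

Put $\tau_1=\sqrt{\ln((1+|x|^2)/D)}\le|x|+\sqrt S$. For $t\ge\tau_1$, the set $B(x,e^{t^2})$ contains $(0,c)$, so the integrand is at most $2\mathcal C$. Moreover, $\tau\le\tau_1+\mathbf 1\{c\ne c_0\}\sqrt{\ln(1/P_e)}$. Hence
$$\Gamma(x;\mu,1)\le w(x)\big(|x|+3\sqrt S\big)+2\mathcal C\,\mathbf 1\{c\ne c_0\}\sqrt{\ln(1/P_e)}.$$
By (7), $\mathsf M$ is at most a constant times $1+S+\pi\ln(1/P_e)$. This proves the upper bound.

*Upper bound for AD.* The preceding argument used only that the encoder knows the label and that the signal's moments are at most the Gaussian ones. Apply it to the pair $(V,C)$, where $V=X$ on normal samples and $V=0$ on anomalies, with $D/2$ in place of $D$. By (3), this changes the energy bound by a factor of at most $2^k$. Since $\pi\le1/2$, the mean squared error conditioned on a normal sample is at most $kD$. The law of $(V,C)$ depends on the anomalies only through $\pi$, so the same code works for every anomaly law. ∎
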